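# When is a closer subspace a better dimension reduction?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Estimates of a central subspace are routinely graded by their angles to it. We ask for which predictor distributions a smaller angle guarantees a better reduction, whatever the link, error distribution and loss. For single-index regressions with a spherical predictor having a density, this holds if and only if the predictor is normal, or is a normal scale mixture whose precision has a positive smooth density $q$ such that $-\lambda^2q'(\lambda)/q(\lambda)$ has a completely monotone second derivative. The class contains all Student $t$ and symmetric generalized hyperbolic laws, but no contaminated normal law and no law with bounded support. Among standardized predictors with smooth positive bivariate densities, not assumed spherical, its members are the only ones for which every two directions can be ranked without reference to the link and loss. For subspaces of dimension and codimension at least two, the normal law is the only spherical law with a density that retains the guarantee. Even under normality, the population conditional distance covariance diagnostic can reverse the correct ranking.

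*Some key words:* Blackwell order; Central subspace; Complete monotonicity; Distance covariance; Normal scale mixture; Single-index model.

## 1. INTRODUCTION

Consider the regression of $Y$ on $X=(X_1,\ldots,X_p)^{\mathsf T}$, with $p\ge2$, and write $\mathcal P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. Sufficient dimension reduction looks for a small $\mathcal S$ satisfying

$$Y\perp\!\!\!\perp X\mid \mathcal P_{\mathcal S}X. \tag{1}$$

The smallest one, when it exists, is the central subspace (Cook, 1998). Estimates rarely satisfy (1) exactly, so in practice one chooses among insufficient reductions.

Chen et al. (2015) proposed to compare such reductions through the conditional distance covariance left between $X$ and $Y$. They checked their rankings against the angles between the estimates and the central subspace. This raises two prior questions. Can two insufficient reductions be ranked without saying what they will be used for? If so, does the angle give the ranking?

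Elliptical symmetry is not enough. Let $X$ be uniform on the unit disc, let $E(Y\mid X)=X_1^2$, and put $Z_\theta=X_1\cos\theta+X_2\sin\theta$. Then

$$E(Y\mid Z_\theta)=\{(4\cos^2\theta-1)Z_\theta^2+\sin^2\theta\}/3 .$$

A direction 60 degrees from the truth explains none of the variance of $E(Y\mid X)$, whereas the orthogonal direction explains one ninth.

For normal predictors, closer is better by the comparison theory of linear normal experiments (Hansen & Torgersen, 1974; see also Kolchinsky, 2026). Bietti et al. (2022) used Hermite expansions to analyse profile least squares in that case. Beyond normality, the results we know concern particular criteria. Bruna et al. (2023) treated spherical predictors with a known link and squared error, obtaining monotonicity outside a band around the equator. Ansari & Rockel (2024) studied related orderings of copula families. Fuchs (2026) proved that Chatterjee's coefficient increases with the absolute correlation under Student $t$ dependence.

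We give necessary and sufficient conditions for all links and losses at once. The normal argument, which degrades the better reduction by adding independent noise, is unavailable for a scale mixture because the scale is unobserved. We replace it by a maximum principle. All results concern population quantities, and the proofs are in the Appendix.

## 2. THEORETICAL DEVELOPMENTS

### 2·1. Preliminaries on the comparison of reductions

For random vectors $U,Z,Z'$, write $Z\succeq_U Z'$ if some $\tilde Z$, generated from $Z$ and independent randomness, makes $(U,\tilde Z)$ and $(U,Z')$ equal in law. Blackwell's theorem states that this holds if and only if

$$\inf_\delta E\,\ell\{U,\delta(Z)\}\le \inf_\delta E\,\ell\{U,\delta(Z')\} \tag{2}$$

for all bounded losses $\ell$ with finitely many actions (Blackwell, 1953; Strassen, 1965). For subspaces, $\mathcal A\succeq_{\mathcal S}\mathcal B$ means that $\mathcal P_{\mathcal A}X\succeq_U\mathcal P_{\mathcal B}X$ with $U=\mathcal P_{\mathcal S}X$.

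If $\mathcal A\succeq_{\mathcal S}\mathcal B$, every response satisfying (1) can be predicted at least as well from $\mathcal P_{\mathcal A}X$ as from $\mathcal P_{\mathcal B}X$, under every nonnegative loss. Conversely, let $\mathcal S=\mathrm{span}(a)$, and suppose that the risk inequalities hold just for the linear model $Y=a^{\mathsf T}X+\varepsilon$ with independent normal error. Blackwell's theorem supplies $\tilde Z$ for $Y$, and cancelling the characteristic function of $\varepsilon$ gives $\mathcal A\succeq_{\mathcal S}\mathcal B$. Thus any failure of the order for a single index is already visible in the linear model.

### 2·2. A class of predictor distributions

A normal scale mixture has the form $X=(2\Lambda)^{-1/2}N$, where $N\sim N(0,I_p)$ and the precision $\Lambda>0$ is independent of $N$. A function $h$ on $(0,\infty)$ is completely monotone if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$. Equivalently, it is the Laplace transform of a positive measure on $[0,\infty)$.

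**DEFINITION 1.** *We write $X\in\mathcal M$ if $X$ is a normal scale mixture and either $\Lambda$ is constant, or $\Lambda$ has a positive, infinitely differentiable density $q$ on $(0,\infty)$ for which*

$$\Psi(\lambda)=-\lambda^2q'(\lambda)/q(\lambda)$$

*has a completely monotone second derivative.*

Multiplying $q$ by $\lambda^ae^{-t\lambda}$ adds $2t$ to $\Psi''$. Hence $\mathcal M$ is closed under conditioning on some of the coordinates.

### 2·3. Characterization results

Angles between lines are taken in $[0,\pi/2]$.

**THEOREM 1.** *Let $X$ be spherically distributed with a density. The following are equivalent:*

*(i) for all lines $\mathcal S,\mathcal A,\mathcal B$, if $\angle(\mathcal A,\mathcal S)\le\angle(\mathcal B,\mathcal S)$ then $\mathcal A\succeq_{\mathcal S}\mathcal B$;*

*(ii) $X\in\mathcal M$.*

No moments are assumed. The theorem applies to elliptical predictors after a linear standardization.

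The rationale is geometric. Given $Z_\theta=z$, the law of $X_1$ is indexed by a location $\xi=z\cos\theta$ and a scale parameter $t=z^2$, so these laws lie on a parabola in the $(\xi,t)$ plane. The condition on $\Psi$ implies that the conditional laws at a larger angle are mixtures of laws inside the parabola. It also yields a maximum principle, which represents each interior law as a mixture of boundary laws. For the Student $t$ family, the equation behind this principle is, in other coordinates, the extension equation of Caffarelli & Silvestre (2007).

For a nonspherical predictor, one might hope to rank directions by something other than the angle. The next result excludes this under a smoothness condition. Comparability is affine invariant, so standardization loses nothing.

*Condition 1.* The vector $X$ has a density, mean zero and identity covariance matrix. Each two-dimensional projection has a positive, twice continuously differentiable density.

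**THEOREM 2.** *Suppose Condition 1 holds. Then $X\in\mathcal M$ if and only if, for all lines $\mathcal S,\mathcal A,\mathcal B$, at least one of $\mathcal A\succeq_{\mathcal S}\mathcal B$ and $\mathcal B\succeq_{\mathcal S}\mathcal A$ holds.*

In higher dimensions, call $\mathcal A$ closer to $\mathcal S$ than $\mathcal B$ if $\|\mathcal P_{\mathcal A}s\|\ge\|\mathcal P_{\mathcal B}s\|$ for every $s\in\mathcal S$. For spherical $X$ with finite variance, this is necessary for $\mathcal A\succeq_{\mathcal S}\mathcal B$, as is seen by predicting $s^{\mathsf T}X$ under squared error.

**THEOREM 3.** *Let $X$ be spherically distributed with a density. Consider the property that $\mathcal A\succeq_{\mathcal S}\mathcal B$ whenever the three subspaces have dimension $d$ and $\mathcal A$ is closer to $\mathcal S$ than $\mathcal B$.*

*(i) If $d=p-1$, the property holds if and only if $X\in\mathcal M$.*

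*(ii) If $2\le d\le p-2$, it holds if and only if $X$ is normal.*

The proof of (ii) shows more. For any nonnormal scale mixture, including the Student $t$, replacing a direction orthogonal to $\mathcal S$ by a direction in $\mathcal S$ can increase the risk under some loss.

## 3. PRACTICAL GUIDELINES

### 3·1. Checking a predictor distribution

Table 1 follows by differentiation.

Table 1. *Membership of $\mathcal M$ for some normal scale mixtures*

| Family | $q(\lambda)$, up to a constant | $\Psi''(\lambda)$ | In $\mathcal M$ |
|---|---|---|---|
| Student $t_\nu$ | $\lambda^{\nu/2-1}e^{-\nu\lambda}$ | $2\nu$ | Yes |
| Generalized hyperbolic, including Laplace | $\lambda^{a-1}e^{-b\lambda-c/\lambda}$ | $2b$ | Yes |
| Lognormal precision | $\lambda^{-1}e^{-(\log\lambda)^2/(2\sigma^2)}$ | $(\sigma^2\lambda)^{-1}$ | Yes |
| Generalized gamma precision, $b\ne0$ | $\lambda^{a-1}e^{-\lambda^b}$ | $b^2(b+1)\lambda^{b-1}$ | Exactly when $\lvert b\rvert\le1$ |
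| Contaminated normal | Two atoms | Undefined | No |

More generally, $X\in\mathcal M$ whenever $q$ is hyperbolically completely monotone in the sense of Bondesson (1992, Ch. 5). Differentiating the canonical representation of such a density gives

$$\Psi''(\lambda)=2a+2\int y^2(y+\lambda)^{-3}\,\Gamma(dy),$$

with $a\ge0$ and $\Gamma$ a positive measure.

Positive stable densities of index at most $1/2$, and the densities of their reciprocals, are of this kind (Bosch & Simon, 2016). Hence spherical stable laws of index $\alpha\le1$ belong to $\mathcal M$. Those with $1<\alpha<2$ do not. For them Chernoff's bound gives $\mathrm{pr}(\Lambda>\lambda)\le\exp\{-c\lambda^{\alpha/(2-\alpha)}\}$, whereas a completely monotone $\Psi''$ forces $q(\lambda)\ge e^{-C\lambda}$ for large $\lambda$.

### 3·2. Profile criteria

For $X\in\mathcal M$ and a single-index response, Theorem 1 makes every profile prediction risk a nondecreasing function of the angle. Two criteria are strictly increasing. Define $G(b)=E|Y-Y'|$, where $Y$ and $Y'$ are conditionally independent copies of the response given $b^{\mathsf T}X$.

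**PROPOSITION 1.** *Let $X\in\mathcal M$ and $Y\perp\!\!\!\perp X\mid a^{\mathsf T}X$.*

*(i) If $E(Y^2)<\infty$ and $E(Y\mid X)$ is not constant, then $E\{\mathrm{var}(Y\mid b^{\mathsf T}X)\}$ is strictly increasing in the angle between $\mathrm{span}(b)$ and $\mathrm{span}(a)$.*

*(ii) If $E|Y|<\infty$ and $Y$ is not independent of $X$, the same holds for $G(b)$.*

Neither criterion therefore has a local minimum other than the central subspace. No smoothness of the link is needed.

### 3·3. Ranking by conditional distance covariance

Let $V(b;z)$ be the squared distance covariance of $X$ and $Y$ given $b^{\mathsf T}X=z$. Let $S_2(b;z)$ be the product of the conditional means of $\|X-X'\|$ and $|Y-Y'|$ for conditionally independent copies. The population version of the statistic of Chen et al. (2015) is

$$T(b)=E\{V(b;b^{\mathsf T}X)/S_2(b;b^{\mathsf T}X)\}.$$

**PROPOSITION 2.** *Let $X\sim N(0,I_p)$ and $Y=\sin(kX_1)+\varepsilon$, with $\varepsilon$ independent and standard normal. Let $b_k$ be a unit vector at angle $\arcsin(1/k)$ from the first axis, and let $e_2$ be the second coordinate vector. Then $\inf_{k\ge1}T(b_k)>0$, but $T(e_2)\to0$ as $k\to\infty$.*

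For large $k$, the diagnostic prefers a direction independent of $Y$ to one almost equal to the truth. This does not affect the fact that $T$ vanishes exactly at sufficient reductions, but it argues against using its size to rank insufficient ones. The criterion $G$, which is the mean of one of the normalizing factors in $S_2$, does respect the order.

## 4. DISCUSSION

The order studied here quantifies over all losses. Outside $\mathcal M$, a particular criterion may still be monotone in the angle, and we have not characterized the predictors for which squared error alone is monotone for every link. We also do not know whether the smoothness in Condition 1 can be removed. It is used only to deduce spherical symmetry.

## APPENDIX

### A·1. Notation and two lemmas

By spherical symmetry, statement (i) of Theorem 1 is equivalent to

$$Z_\theta\succeq_{X_1}Z_{\theta'}\qquad(0<\theta<\theta'\le\pi/2). \tag{A1}$$

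For a normal scale mixture and $t>0$, put

$$m(d\lambda)=\lambda^{1/2}\mathrm{pr}(\Lambda\in d\lambda),\qquad L(t)=\int e^{-\lambda t}m(d\lambda),\qquad m_t(d\lambda)=\frac{e^{-\lambda t}m(d\lambda)}{L(t)}.$$

Then $m_t$ is the law of $\Lambda$ given $X_1^2=t$. Let $W_t$ have the law of $X_2$ given $X_1^2=t$. Its characteristic function is

$$\varphi_t(\eta)=\int e^{-\eta^2/(4\lambda)}m_t(d\lambda).$$

Given $Z_\theta=z$, the law $\pi_{\theta,z}$ of $X_1$ is that of $z\cos\theta+W_{z^2}\sin\theta$.

When $m$ has a density, also denoted by $m$, we redefine $\Psi=-\lambda^2m'/m$. This leaves $\Psi''$ unchanged. Put $\Phi=\Psi/\lambda$.

A characteristic function $\psi$ is self-decomposable if, for every $\kappa>1$, $\psi(\kappa\,\cdot)$ is the product of $\psi$ and a characteristic function. By tightness it suffices to check rational $\kappa$. Self-decomposable laws are infinitely divisible, so $\psi$ has no zeros (Sato, 1999, §15), and they are unimodal (Yamazato, 1978).

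The first lemma is a local form of the convolution criterion for location experiments (Torgersen, 1991).

**LEMMA 1.** *Let $(U,W)$ have a density, let $\psi_u$ be the characteristic function of $W$ given $U=u$, and let $\kappa\ne0$. Suppose that $U+\epsilon W\succeq_UU+\kappa\epsilon W$ along a nonzero sequence $\epsilon\to0$. Then, for almost every $u$, $\psi_u(\kappa\eta)=\psi_u(\eta)\chi_u(\eta)$ for some characteristic function $\chi_u$.*

*Proof.* Generate $\tilde Z$ from $Z=U+\epsilon W$, and set $D=(\tilde Z-Z)/\epsilon$. Then $(U,W+D)$ has the law of $(U,\kappa W)$, so $D$ is tight.

By continuity of translation in $L^1$, the law of $(Z,W)$ tends to that of $(U,W)$ in total variation. Generate $D'$ from $U$ by the kernel that generates $D$ from $Z$. The laws of $(Z,W,D)$ and $(U,W,D')$ then differ by $o(1)$ in total variation. For bounded uniformly continuous $h$,

$$E\{h(U)\psi_U(\kappa\eta)\}=E\{h(Z)e^{i\eta(W+D)}\}+o(1)=E\{h(U)\psi_U(\eta)e^{i\eta D'}\}+o(1).$$

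Pass to a subsequence along which $(U,D')$ converges in law. Since the law of $U$ is fixed, the last expectation converges although $\psi_u$ is only measurable in $u$. Take $\chi_u$ to be the conditional characteristic function in the limit. ∎

**LEMMA 2.** *Let $X$ be spherical with a density. If $E(\cos\eta X_2\mid X_1)\ge0$ almost surely for every $\eta$, then $X$ is a normal scale mixture.*

*Proof.* Let $g(x^2+y^2)$ be the density of $(X_1,X_2)$, so that $g$ is integrable on $(0,\infty)$. Define

$$H(s,v)=\int g(2s+y^2)\cos\{(2v)^{1/2}y\}\,dy.$$

For almost every $s$, $H(s,\cdot)$ is finite and nonnegative. Take two such values $0<s<s'$. The function $\int_s^{s'}g(2r+y^2)\,dr$ has $y$-derivative $y\{g(2s'+y^2)-g(2s+y^2)\}$. Integration by parts gives

$$\int_s^{s'}H(r,v)\,dr=\partial_vH(s',v)-\partial_vH(s,v).$$

Integrate over $(v,\infty)$ using the Riemann–Lebesgue lemma, and let $s'\to\infty$ along a sequence with $H(s',0)\to0$. This yields

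$$H(s,v)=\int_s^\infty\!\!\int_v^\infty H(r,v')\,dv'\,dr,$$

an equation of the type studied by Choquet & Deny (1960). Iterating it, for every $j\ge0$,

$$H(s,0)=(j!)^{-2}\int_s^\infty\!\!\int_0^\infty(r-s)^jv^jH(r,v)\,dv\,dr.$$

Hence $H(\cdot,0)$ has a completely monotone version. Since $H(x^2/2,0)$ is the density of $X_1$, Bernstein's theorem makes $X_1$ a normal scale mixture. A spherical law is determined by its first marginal. ∎

### A·2. Proof of Theorem 1: sufficiency

For normal $X$, multiply $Z_\theta$ by $\cos\theta'/\cos\theta$ and add independent normal noise.

Otherwise, replace $q$ by a multiple of $qe^{-\epsilon\lambda}$. The new law belongs to $\mathcal M$ and converges to the original in total variation as $\epsilon\to0$, and (2) passes to the limit. We may therefore assume that $\Lambda$ has all positive moments, so that $m_t$ is also defined at $t=0$.

*Step 1: the form of $\Psi$.* The function $\lambda^2\Phi'=\lambda\Psi'-\Psi$ has derivative $\lambda\Psi''\ge0$. If it were negative anywhere, then $\Phi\ge c/\lambda$ near zero for some $c>0$, and $m$ would not be integrable there. It therefore has a limit $\beta\ge0$ at zero, and

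$$\Phi'(\lambda)=\beta\lambda^{-2}+\int_0^1a\Psi''(a\lambda)\,da$$

is completely monotone. Also $\int_0^1\lambda\Psi''(\lambda)\,d\lambda<\infty$. Integrating Bernstein's representation of $\Psi''$ twice gives

$$\Psi(\lambda)=\alpha_0+\alpha_1\lambda+\alpha_2\lambda^2+\int_{(0,\infty)}(e^{-\lambda y}-1+\lambda y1_{y\le1})\,\Pi(dy), \tag{A2}$$

where $\alpha_2\ge0$, $\Pi\ge0$ and $\int\min(y^2,1)\,\Pi(dy)<\infty$. In particular, $|\Psi(\lambda)|\le C(1+\lambda^2)$.

*Step 2: larger angles lie inside the parabola.* Fix $\phi\in C_c^\infty(\mathbb R)$ and define

$$u(\xi,t)=E\,\phi(\xi+W_t\sin\theta),\qquad \Omega=\{(\xi,t):\xi^2\le t\cos^2\theta\}.$$

The boundary values of $u$ are the integrals $\pi_{\theta,z}(\phi)$.

Put $c=\sin^2\theta/\sin^2\theta'<1$. The precision of $c^{-1/2}W_t$ has density proportional to $m(\lambda/c)e^{-\lambda t/c}$, and

$$\frac{m(\lambda/c)}{m(\lambda)}=\exp\Big\{-\int_1^{1/c}\Phi(a\lambda)\,\frac{da}{a}\Big\}.$$

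The integral has a completely monotone derivative, so the ratio is completely monotone. Consequently the law of $W_t\sin\theta'$ is a mixture of the laws of $W_r\sin\theta$ with $r\ge t$. Since $(z\cos\theta',r)\in\Omega$ for $r\ge z^2$,

$$\pi_{\theta',z}(\phi)\le\sup_\Omega u\qquad(z\in\mathbb R). \tag{A3}$$

*Step 3: a maximum principle.* We claim that

$$\sup_\Omega u\le\max(0,\sup_{\partial\Omega}u). \tag{A4}$$

The function $u$ is continuous. As $t\to\infty$, $m_t$ concentrates at zero, so $u\to0$ uniformly in $\xi$.

Suppose (A4) fails. Choose a bounded smooth $\omega(\xi)$ with $\omega''>0$ on a sufficiently long interval, and scale it to be small. Then $u+\omega$ attains its maximum over $\Omega$ at an interior point $(\xi_0,t_0)$ where $\omega''>0$. At this point $u_{\xi\xi}<0$.

Define

$$h(\xi,\lambda)=E\,\phi\{\xi+(2\lambda)^{-1/2}N_1\sin\theta\}-u(\xi_0,t_0),$$

$$Q(\xi,t)=\int h(\xi,\lambda)e^{-\lambda t}m(\lambda)\,d\lambda=L(t)\{u(\xi,t)-u(\xi_0,t_0)\}.$$

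The vertical half-line through $(\xi_0,t_0)$, starting slightly below that point, lies in $\Omega$. Hence $Q=Q_t=0$ and $Q_{tt}\le0$ at $(\xi_0,t_0)$, and $Q(\xi_0,t_0+y)\le0$ for all $y>0$.

The heat equation gives $h_{\xi\xi}\sin^2\theta=-4\lambda^2h_\lambda$. Integrating by parts,

$$\tfrac14Q_{\xi\xi}\sin^2\theta=\int h\,\{2\lambda-t\lambda^2-\Psi(\lambda)\}e^{-\lambda t}m(\lambda)\,d\lambda.$$

The boundary terms vanish because $\lambda^2e^{-\lambda t}m$ has an integrable derivative and $m$ is integrable. By (A2), at $(\xi_0,t_0)$ the right side equals

$$-(t_0+\alpha_2)Q_{tt}-\int Q(\xi_0,t_0+y)\,\Pi(dy)\ge0.$$

This contradicts $u_{\xi\xi}<0$ and proves (A4).

*Step 4: a coupling.* For $\phi\in C_0(\mathbb R)$, the function $z\mapsto\pi_{\theta,z}(\phi)$ also belongs to $C_0(\mathbb R)$. The measures $\int\pi_{\theta,z}\,\kappa(dz)$, with $\kappa$ a subprobability measure, therefore form a convex, vaguely compact set. By (A3), (A4) and the separation theorem, this set contains every $\pi_{\theta',z'}$. Thus

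$$\pi_{\theta',z'}=\int\pi_{\theta,z}\,K(z',dz),$$

and $K(z',\cdot)$ has mass one. The set of admissible pairs $(z',\kappa)$ is closed with compact sections, so $K$ can be chosen measurably.

Generate $Z'$ with the law of $Z_{\theta'}$, then $Z\sim K(Z',\cdot)$, and then $U\sim\pi_{\theta,Z}$. The pair $(U,Z')$ has the law of $(X_1,Z_{\theta'})$, and $U\perp\!\!\!\perp Z'\mid Z$. To prove (A1), it remains to show that $Z$ has the law of $Z_\theta$.

*Step 5: the marginal law of $Z$.* Let $f$ be the density of $X_1$, and $f_\theta$ that of $(X_1,Z_\theta)$. Put $\nu(dz)=\mathrm{pr}(Z\in dz)/f(z)$. Since $U$ has density $f$,

$$\int f_\theta(x,z)\,\nu(dz)=f(x)$$

almost everywhere. By Fatou's lemma, the left side is at most $f(x)$ everywhere. Hence $\iint f_\theta\,d\nu\,d\nu\le1$.

Given $\Lambda$, represent $X_1$ and $Z_\theta$ as a common normal variable $B$, of variance $\cos\theta/(2\Lambda)$, plus independent normal errors with a common density $n_\Lambda$. The variable

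$$J=\int n_\Lambda(z-B)\,\nu(dz)$$

satisfies $E(J)=\int f\,d\nu=1$ and $E(J^2)=\iint f_\theta\,d\nu\,d\nu\le1$. Thus $J=1$ almost surely.

Since $\cos\theta>0$, it follows that $n_\lambda*\nu=1$ almost everywhere for some $\lambda$. By uniqueness of two-sided Laplace transforms, $\nu$ is Lebesgue measure. So $Z$ has density $f$, as required. ∎

### A·3. Proof of Theorem 1: necessity

Assume (A1), and suppose that $X$ is not normal. The argument uses only countably many pairs of angles.

*Step 1: scale mixture and tails.* Lemma 1, with $(U,W)=(X_1,X_2)$, shows that $X_2$ given $X_1$ is almost surely self-decomposable. Being symmetric and infinitely divisible, it has a positive characteristic function. By Lemma 2, $X$ is a normal scale mixture, with nonconstant $\Lambda$.

For some $t_0>0$, therefore, $W_{t_0}$ is infinitely divisible and nonnormal. Such a variable satisfies $\mathrm{pr}(|W_{t_0}|>y)\ge\exp(-Cy\log y)$ for large $y$ (Sato, 1999, Theorem 26.1). The normal tail bound gives $\mathrm{pr}(|W_{t_0}|>y)\le L(t_0+y^2)/L(t_0)$. Consequently, for large $r$,

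$$L(r)\ge\exp(-Cr^{1/2}\log r). \tag{A5}$$

It follows that

$$m_r(\lambda>r^{-1/4})\le L(1)\exp\{-(r-1)r^{-1/4}\}/L(r)$$

decreases faster than any power of $r$. Hence $r\varphi_r(\eta)$ is bounded in $r>0$, locally uniformly in $\eta\neq0$. Also, the support of $m$ accumulates at zero, and so is infinite.

Extend $r\mapsto m_r$ weakly continuously to $[0,\infty]$. Here $m_\infty=\delta_0$, while $m_0=m/L(0)$ if $L(0)<\infty$ and $m_0=\delta_\infty$ otherwise. For $\eta\ne0$, the function $F_\eta(r)=\varphi_r(\eta)$ is then continuous on $[0,\infty]$.

*Step 2: angles near $\pi/2$.* Let $\rho=\cos\theta\to0$ along a sequence, and put $c=1-\rho^2$. Apply (A1) with $\theta'=\pi/2$, and condition on $\tilde Z^2=t$. For almost every $t>0$, we obtain positive random variables $R=R_\rho$ such that

$$\varphi_t(\eta)=E\{\cos(\rho\eta R^{1/2})\,\varphi_R(c^{1/2}\eta)\}\qquad(\eta\in\mathbb R).$$

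Fix such a $t$, and write $\mathcal G_\rho F=\rho^{-2}E\{F(R)-F(t)\}$. Then

$$\mathcal G_\rho F_\eta=\rho^{-2}E\{\varphi_R(\eta)-\varphi_R(c^{1/2}\eta)\}+\rho^{-2}E[\{1-\cos(\rho\eta R^{1/2})\}\varphi_R(c^{1/2}\eta)]. \tag{A6}$$

Both terms are bounded as $\rho\to0$. For the first, $\rho^{-2}(e^{-x}-e^{-cx})\to-xe^{-x}$ uniformly in $x\ge0$. For the second, use Step 1.

*Step 3: compactness.* Put $w(\lambda)=e^{-1/(4\lambda)}$. Since $w$ and $\lambda$ have positive covariance under $m_t$, we can choose $k=w^2+aw+b$ orthogonal to $1$ and $\lambda$ in $L^2(m_t)$.

Orthogonality forces at least two sign changes. Being quadratic in the increasing function $w$, the function $k$ has exactly two, with pattern $+,-,+$, and its limits at $0$ and $\infty$ are positive. Subtracting the chord through the two zeros shows that $\int k\psi\,dm_t>0$ for every strictly convex integrable $\psi$.

Define

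$$F_*(r)=F_{\sqrt2}(r)+aF_1(r)+b=\frac{L(t)}{L(r)}\int k(\lambda)e^{-\lambda(r-t)}m_t(d\lambda)\qquad(0<r<\infty).$$

Its continuous extension is positive on $[0,\infty]\setminus\{t\}$. Moreover $F_*(t)=F_*'(t)=0$ and $F_*''(t)=\int k\lambda^2\,dm_t>0$. Thus $F_*(r)$ is at least a constant multiple of $\min\{(r-t)^2,1\}$. Since $\mathcal G_\rho F_*$ is bounded,

$$E[\min\{(R-t)^2,1\}]=O(\rho^2). \tag{A7}$$

Let $\tau$ be continuous on $[0,\infty]$ and equal to $r-t$ near $t$. Since $F_1'(t)\ne0$, Taylor expansion and (A7) show that $\mathcal G_\rho\tau$ is bounded.

Pass to a subsequence along which $\mathcal G_\rho\tau$ converges, and the finite measures $\rho^{-2}\min\{(r-t)^2,1\}\,\mathrm{pr}(R\in dr)$ converge weakly on $[0,\infty]$. For every $F$ continuous on $[0,\infty]$ and twice continuously differentiable near $t$,

$$\mathcal G_\rho F\to\mathcal GF=\beta_1F'(t)+\beta_2F''(t)+\int\{F(r)-F(t)-F'(t)\tau(r)\}\,\Pi_t(dr).$$

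Here $\beta_2\ge0$, and $\Pi_t$ is a positive measure on $[0,\infty]\setminus\{t\}$ that integrates $\min\{(r-t)^2,1\}$.

Since $R\to t$ in probability, bounded convergence in (A6) gives

$$\mathcal GF_\eta=\int(2t\lambda^2-\lambda)\,\partial_\lambda\{e^{-\eta^2/(4\lambda)}\}\,m_t(d\lambda). \tag{A8}$$

*Step 4: a differential equation for $m$.* Put $e_\lambda(r)=e^{-\lambda(r-t)}L(t)/L(r)$, which is continuous on $[0,\infty]$ by (A5). Define $\Psi_t(\lambda)=\mathcal Ge_\lambda$. Then

$$\Psi_t''(\lambda)=2\beta_2+\int_{[0,\infty)}(r-t)^2e_\lambda(r)\,\Pi_t(dr) \tag{A9}$$

is the Laplace transform of a positive measure on $[-t,\infty)$.

Near $r=t$ we have $|e_\lambda''(r)|\le C(1+\lambda^2)e^{\lambda t/2}$, and for all $r$ we have $\int e_\lambda(r)\,m_t(d\lambda)\le1$. Fubini's theorem therefore gives $\Psi_t\in L^1(m_t)$ and

$$\mathcal GF_\eta=\int e^{-\eta^2/(4\lambda)}\Psi_t(\lambda)\,m_t(d\lambda)+\Pi_t(\{0\})1_{L(0)=\infty}.$$

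Letting $\eta\to\infty$ and comparing with (A8) shows that the last term is zero.

Take $\eta^2=1,2,\ldots$, and approximate test functions in $C^1[0,1]$ by polynomials in $w$ without constant term. This is legitimate because $(2t\lambda^2-\lambda)w'(\lambda)$ is bounded. We obtain, in the sense of distributions on $(0,\infty)$,

$$\{(2t\lambda^2-\lambda)m_t\}'=-\Psi_tm_t.$$

On either side of $1/(2t)$ this is a regular linear equation, whose solutions are smooth and vanish either everywhere or nowhere. Using two values of $t$ shows that $m$ has a positive smooth density on all of $(0,\infty)$. Substitution gives

$$\Psi_t=1-5t\lambda+2t^2\lambda^2+2t\Psi-\Phi,\qquad\Psi_t''=4t^2+2t\Psi''-\Phi''. \tag{A10}$$

*Step 5: complete monotonicity.* Apply (A9) and (A10) at two values of $t$. They show that $\Psi''$ and $\Phi''$ are Laplace transforms of signed measures $\sigma_1$ and $\sigma_2$. These measures are unique, and the two values of $t$ can be arbitrarily small, so both are supported on $[0,\infty)$.

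For almost every $t$,

$$4t^2\delta_0+2t\sigma_1-\sigma_2\ge0.$$

Letting $t\to\infty$ gives $\sigma_1\ge0$ on $(0,\infty)$. If $\sigma_1(\{0\})<0$, then $m'/m=-\Psi/\lambda^2$ has a positive limit at infinity, contradicting the finiteness of $L(t)$ for small $t$. Thus $\sigma_1\ge0$, and $\Psi''$ is completely monotone. ∎

### A·4. Proof of Theorem 2

If $X\in\mathcal M$, comparability follows from Theorem 1. Conversely, assume comparability.

Take orthonormal $a,b$, put $(U,W)=(a^{\mathsf T}X,b^{\mathsf T}X)$, and fix a rational $\kappa$ with $|\kappa|>1$. Along some sequence $\epsilon\to0$, the same one of $U+\epsilon W$ and $U+\kappa\epsilon W$ dominates the other. If it were the latter, Lemma 1 would give

$$|\psi_u(\eta)|\ge|\psi_u(\kappa^{-j}\eta)|\to1\qquad(j\to\infty),$$

which is impossible for a law with a density. So it is the former, and $\psi_u$ is self-decomposable for almost every $u$.

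Letting $\kappa\to-1$ shows that $\bar\psi_u/\psi_u$ is a characteristic function of modulus one. The conditional law is therefore symmetric about some point. It is also unimodal, and its centred characteristic function is positive.

Fix a plane, and let $f$ be the density of the projection onto it. In every direction, on almost every line, $f$ is unimodal and is positive definite about some centre. By continuity, $f$ is quasiconcave. Being integrable, it has bounded superlevel sets and vanishes at infinity.

The centres of nearby lines consequently remain bounded, so positive definiteness about a centre extends to every line. A nonzero positive definite function vanishing at infinity has a strict maximum at its centre. Thus, on every line, $f$ is symmetric about its unique maximizer. In particular, $f$ has a unique global maximizer and is centrally symmetric about it. This point is the mean, zero.

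Let $v\in(0,f(0))$ be a regular value. Any distinct points $x,y$ of the curve $\{f=v\}$ are reflections of each other about the centre of the line joining them. Hence

$$\{\nabla f(x)+\nabla f(y)\}^{\mathsf T}(x-y)=0.$$

This is the Joachimsthal identity, known to characterize conics (Arnold & Tabachnikov, 2021). Here the deduction is short. Replacing $y$ by $-y$, then adding and subtracting, gives

$$x^{\mathsf T}\nabla f(x)=y^{\mathsf T}\nabla f(y),\qquad y^{\mathsf T}\nabla f(x)=x^{\mathsf T}\nabla f(y).$$

Fixing two linearly independent values of $y$ shows that $\nabla f(x)=Mx$ on the curve, for some matrix $M$. Then $x^{\mathsf T}Mx$ is a nonzero constant, and the curve is an ellipse.

Two such ellipses cut every line meeting the inner one in chords with the same midpoint. They therefore have the same conjugate diameters and are homothetic. Regular values are dense by Sard's theorem, so $f$ is elliptical. Its covariance matrix is the identity, so it is spherical.

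All unit projections of $X$ now have the same law, and $X$ is spherical. The variance of $E(X_1\mid Z_\theta)$ is $\cos^2\theta$, so a larger angle cannot dominate a smaller one. Comparability gives (A1), and Theorem 1 applies. ∎

### A·5. Proof of Theorem 3

*Sufficiency.* Let $X$ be standard normal, and let $S,A,B$ be orthonormal basis matrices of the three subspaces. Closeness provides a contraction $\Gamma$ with $\Gamma A^{\mathsf T}S=B^{\mathsf T}S$. Adding independent $N(0,I-\Gamma\Gamma^{\mathsf T})$ noise to $\Gamma A^{\mathsf T}X$ gives the required $\tilde Z$.

Next let $d=p-1$ and $X\in\mathcal M$. If $n_{\mathcal A}$ and $n_{\mathcal B}$ are unit normals, closeness says that

$$\mathcal P_{\mathcal S}n_{\mathcal A}=r\,\mathcal P_{\mathcal S}n_{\mathcal B},\qquad |r|\le1.$$

The three normals lie in a common plane, whose orthogonal complement is contained in all three subspaces. Condition on the projection of $X$ onto this complement. The remaining bivariate law belongs to $\mathcal M$, so Theorem 1 gives the conditional form of (2). Averaging gives (2).

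*Necessity of $X\in\mathcal M$.* The case $d=1$ is Theorem 1, so let $d\ge2$ and $C=(X_3,\ldots,X_{d+1})$. Take $\mathcal S,\mathcal A,\mathcal B$ to correspond to $(X_1,C)$, $(Z_\theta,C)$ and $(Z_{\theta'},C)$. Any admissible randomization must reproduce $C$ exactly. Hence, for almost every value of $C$, the conditional law of $(X_1,X_2)$ satisfies (A1) for the countably many pairs used in §A·3, and belongs to $\mathcal M$.

Let $g(\|x\|^2)$ be the density of $(X_1,X_2,C)$. For arbitrarily small $t>0$, the function $g(t+\cdot)$ is thus a Laplace transform. Uniqueness shows that its measure is $e^{-\lambda t}\mu(d\lambda)$, with $\mu$ independent of $t$. So $X$ is a normal scale mixture. Either it is normal, or $\Psi''+2t$ is completely monotone for arbitrarily small $t$. In both cases $X\in\mathcal M$.

*Necessity of normality.* Let $2\le d\le p-2$, and suppose that $\Lambda$ is not constant. Put $C=(X_5,\ldots,X_{d+2})$, which is empty if $d=2$. Take $\mathcal S,\mathcal A,\mathcal B$ to correspond to

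$$(X_1,X_2,C),\qquad Z=(X_1,X_4,C),\qquad (X_3,X_4,C).$$

Then $\mathcal A$ is closer to $\mathcal S$ than $\mathcal B$. The conditional mean of $\cos X_2$, given $j$ other coordinates with squared norm $t$, is

$$c_j(t)=\frac{E\{\Lambda^{j/2}e^{-\Lambda t}w(\Lambda)\}}{E(\Lambda^{j/2}e^{-\Lambda t})}.$$

Since $w$ is strictly increasing, $c_j(t)$ decreases in $t$ and strictly increases in $j$. If an admissible $\tilde Z$ could be generated from $Z$, then almost surely

$$c_{d+1}(X_1^2+\|\tilde Z\|^2)=E(\cos X_2\mid X_1,\tilde Z)=E\{c_d(\|Z\|^2)\mid X_1,\tilde Z\}\le c_d(X_1^2).$$

This fails for small $\|\tilde Z\|$, an event of positive probability. ∎

### A·6. Proofs of the propositions

*Proof of Proposition 1.* For square-integrable $h$, define

$$(\mathcal T_\rho h)(z)=E\{h(X_1)\mid Z_\theta=z\},\qquad \rho=\cos\theta.$$

Applying Mehler's formula conditionally on $\Lambda$ gives $\mathcal T_\rho=\sum_{j\ge0}\rho^j\mathcal B_j$, where the operators $\mathcal B_j$ have norm at most one. It also shows that $\mathcal T_\rho h\to h$ weakly as $\rho\to1$. Thus $\|\mathcal T_\rho h\|^2$ is analytic on $(-1,1)$ and tends to $\|h\|^2$. By Theorem 1, it is nondecreasing on $[0,1]$.

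If it were constant on an interval, then $\|\mathcal T_0h\|=\|h\|$, so $h(X_1)$ would be a function of $X_2$. The joint density is positive, so $h$ would be constant. Taking $h$ to be the regression function proves (i). For (ii), apply (i) to the indicators in

$$G(b)=2\int E[\mathrm{var}\{1(Y\le y)\mid b^{\mathsf T}X\}]\,dy.$$

Their regression functions are nonconstant for a set of $y$ of positive measure. ∎

*Proof of Proposition 2.* Given $b_k^{\mathsf T}X=z$, the predictor is an isometric image of $\zeta\sim N(0,I_{p-1})$. The response is $\sin(\gamma+\zeta_1)+\varepsilon$, for a phase $\gamma$ depending on $k$ and $z$. The ratio $V/S_2$ depends only on $\gamma$, and is continuous and periodic. It is positive because the response depends on $\zeta$. Its minimum is a positive lower bound for $T(b_k)$.

Given $X_2$, the response is instead $\sin(k\zeta_1)+\varepsilon$. By the Riemann–Lebesgue lemma, $(\zeta,\,k\zeta_1\bmod2\pi)$ converges in law to an independent pair. The moments defining $V$ and $S_2$ are uniformly integrable, so $V\to0$ while $S_2$ has a positive limit. ∎
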